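# Exact Flow Representation Using Logistic Gated Gradients with Asymptotically Optimal Node Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The gated gradient model describes the flow on a transaction network using $K$ potentials and $K$ gate parameters per node. Ceylan, Franzén and Pokorny proved that $K=2\Delta$ suffices to approximate any flow on a graph of maximum degree $\Delta$, provided that the gate can imitate every assignment of one-hot vectors to the edges. The logistic gate used to train the model lacks this property. In this work, the dimension required by the logistic gate is determined to leading order. On every finite simple graph of arboricity $a$, the model represents every real flow with zero error for some $K=a/2+O(a^{5/6}\log^{1/6}(2a))$, whereas for $K<\lfloor a/2\rfloor$ the representable flows are not even dense. The worst case for maximum degree $\Delta$ is therefore $(1/4+o(1))\Delta$. For sparse graphs, we also show that $K=\lfloor d/2\rfloor+2\le a+1$ always suffices, where $d$ is the degeneracy. The results concern expressivity only and place no bound on the size of the parameters.

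## 1. Introduction

Payments between accounts form a flow on a network, and monitoring such flows calls for compact descriptions of the accounts. Ceylan et al. (2021) proposed to learn these descriptions with a gated gradient model, in which each node holds $K$ potentials and a gate decides how much of each potential difference passes along an edge. They supported the model with a universal approximation theorem for $K=2\Delta$.

That theorem leaves two questions open. First, it assumes a very flexible gate, and so does not cover the logistic gate of their experiments. Second, a sparse transaction network may contain hubs, in which case $\Delta$ is far larger than the number of edges per node.

The natural target comes from counting parameters. A subgraph with $n'$ nodes has $2Kn'$ parameters with which to fit its edges, so $K$ must be at least about half the arboricity. We show that the logistic gate meets this target asymptotically, for all graphs and all flows.

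The contributions of this work are 1) a proof that the logistic model is exactly universal with $K=(1/2+o(1))a$ as the arboricity $a$ grows, with no restriction on the degrees or the number of nodes, 2) a lower bound showing that no fixed locally Lipschitz gate achieves a smaller leading constant for exact representation and 3) the explicit bound $K=\lfloor d/2\rfloor+2$ for graphs of degeneracy $d$.

## 2. Background

Throughout, $G=(V,E)$ is a finite simple graph with $V=[n]=\{1,\dots,n\}$ and $m\ge1$ edges. Its *arboricity* $a$ is the least number of forests covering $E$. By Nash-Williams (1964),

$$a=\max\left\lceil \frac{m'}{n'-1}\right\rceil, \tag{1}$$

where the maximum is over subgraphs with $n'\ge2$ nodes and $m'$ edges. The *degeneracy* $d$ is the least integer such that, in some ordering, every node has at most $d$ earlier neighbours. We have $d\le\Delta$, and Eq. (1) gives $d\le 2a-1$ and $a\le\lceil(\Delta+1)/2\rceil$. Rooting the forests gives an orientation with out-degrees at most $a$.

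We use two standard probabilistic tools (Alon & Spencer, 2016). The Chernoff bound states that a sum $X$ of independent indicator variables with $\mathbb EX\le\mu$ satisfies

$$\Pr(X\ge\mu+t)\le\exp\left(-\frac{t^2}{2\mu+t}\right),\qquad t>0. \tag{2}$$

The Lovász local lemma concerns finitely many events, each of probability at most $p$ and mutually independent of all but at most $D$ of the others. If $ep(D+1)\le1$, then with positive probability none of them occurs.

## 3. Related Works

### 3.1. Exact Node Representations

The closest result is Theorem 1 of Ceylan et al. (2021), recalled in Sec. 4.1. We know of no later improvement to it. For the different task of reproducing adjacency by the signs of a low-rank matrix, Chanpuriya et al. (2020) obtain dimension $2\Delta+1$, and Chanpuriya et al. (2021) obtain $4a^2+1$. We follow the latter in replacing degree by arboricity. Unlike these works, we must match an arbitrary real value on each edge.

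### 3.2. Matrix Completion and Interpolation

A parameter count at a generic point can often be turned into a statement about all data by doubling the model. This is done for ranks by Blekherman & Teitler (2015) and for neural networks by Madden & Thrampoulidis (2024). For matrix completion, Bernstein et al. (2020) show that the factor two can be necessary, and they also bound typical ranks by the degeneracy. We avoid doubling by finding a point at which the output is zero and the Jacobian is onto. Keeping node vectors in general position under such vanishing constraints is in the spirit of the orthogonal representations of Lovász et al. (1989).

### 3.3. Graph Decompositions

Alon et al. (1992) show that $a+O(\log\Delta)$ star forests cover a graph, and that $2a$ may be needed when degrees are large. We borrow from this line of work the use of random centres together with the local lemma. Peeling off layers of low-degree nodes appears in Barenboim & Elkin (2010), and Krivelevich et al. (2023) certify the rank of rigidity matrices through node partitions and limit configurations. Our construction combines related ideas in a way that removes all dependence on $\Delta$.

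## 4. Stationary Flow Representation

A flow is a vector $\mathbf y\in\mathbb R^m$ with entries $y^{(ij)}$ for the edges $ij$ with $i<j$, extended by $y^{(ji)}=-y^{(ij)}$. The gated gradient model has parameters $\mathbf u^{(i)},\mathbf z^{(i)}\in\mathbb R^K$ and output

$$f^{(ij)}=\sum_{k=1}^K\bar\sigma_k(\mathbf u^{(i)},\mathbf u^{(j)})\,\big(z_k^{(j)}-z_k^{(i)}\big), \tag{3}$$

where the gate $\bar\sigma$ takes values in $[0,1]^K$. We call each summand a *channel*. The model is *exactly universal* on $G$ if every flow equals $\mathbf f$ for some choice of parameters.

### 4.1. One-Hot Baseline

Ceylan et al. (2021) assume that any assignment of one-hot vectors to the edges can be produced by the gate with entrywise error below $\epsilon$. They then obtain $\|\mathbf y-\mathbf f\|_\infty\le4\epsilon\Delta\|\mathbf y\|_\infty$ with $K=2\Delta$. The following observation shows how far one-hot gating can go.

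**Proposition 1.** *Under this assumption, $K=a$ gives zero error for every flow if $\epsilon a(n-1)<1$. If $K<a$, gate values that are exactly one-hot, or that are chosen independently of the flow, cannot represent all flows.*

*Proof.* Partition $E$ into $a$ forests and open channel $k$ on the $k$th forest. Define the $k$th potentials by summing $\mathbf y$ along the paths from the roots of that forest. All potential differences are at most $(n-1)\|\mathbf y\|_\infty$ in absolute value. The linear map $\mathbf y\mapsto\mathbf f$ is thus within $\epsilon a(n-1)<1$ of the identity in the $\ell_\infty$ operator norm, and so it is onto.

If $K<a$, Eq. (1) gives a subgraph with $m'>K(n'-1)$. Each fixed choice of gate values then yields a proper subspace of flows, and there are only finitely many one-hot choices. □

### 4.2. Regular Zeros

From now on, unless stated otherwise, the gate is the *logistic gate* used in the experiments of Ceylan et al. (2021):

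$$\bar\sigma_k(\mathbf u^{(i)},\mathbf u^{(j)})=\sigma\big(u_k^{(i)}+u_k^{(j)}\big),\qquad \sigma(t)=\frac1{1+e^{-t}}. \tag{4}$$

This gate violates the one-hot assumption for $\epsilon\le1/2$. On a 4-cycle, the arguments of $\sigma$ have the same sum over the two perfect matchings, so a channel cannot be open on one matching and closed on the other.

A *regular zero* of a $C^1$ map $F$ is a point where $F=0$ and the derivative $DF$ is onto.

**Lemma 1.** *If $F_M\to F$ in $C^1$ near a regular zero $x_0$ of $F$, then for large $M$ the map $F_M$ has a regular zero $x_M$, with $x_M\to x_0$.*

*Proof.* Restrict the maps to an affine subspace through $x_0$ on which $J=DF(x_0)$ is invertible. Take any sufficiently small closed ball around $x_0$. For large $M$, the map $x\mapsto x-J^{-1}F_M(x)$ sends the ball into itself and has derivative of norm at most $1/2$. Its fixed point is a regular zero. □

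A *threshold channel* has free potentials and the fixed gate $\mathbb 1[\rho_i+\rho_j>0]$, where the $\rho_i$ are real numbers with $\rho_i+\rho_j\ne0$ on every edge.

**Lemma 2.** *If a model with $K$ channels, each logistic or threshold, has a regular zero on $G$, then the logistic model with $K$ channels is exactly universal on $G$.*

*Proof.* Replace each threshold gate by $\sigma(M\rho_i+M\rho_j)$. By Lemma 1, the logistic model has a regular zero for large $M$. Its image therefore contains a neighbourhood of $\mathbf 0$. Scaling all potentials scales the output, so the image is $\mathbb R^m$. □

## 5. Logistic Gated Gradient Model

Let $K^*(G)$ be the least $K$ for which the model in Eqs. (3) and (4) is exactly universal on $G$. Any larger $K$ also works, since extra channels can be given zero potentials. The following theorem is our main result.

**Theorem 1.** *There is an absolute constant $C$ such that every finite simple graph $G$ of arboricity $a\ge1$ satisfies*

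$$\left\lfloor\frac a2\right\rfloor\le K^*(G)\le\frac a2+C\,a^{5/6}\big(\ln 2a\big)^{1/6}.$$

*If $K<\lfloor a/2\rfloor$, the flows represented by the logistic model are nowhere dense, and those represented with any fixed locally Lipschitz gate have measure zero.*

*Proof of the lower bounds.* Let $K<\lfloor a/2\rfloor$, so that $2K\le a-2$. By Eq. (1), some subgraph has $m'>(a-1)(n'-1)$. Since $m'\le n'(n'-1)/2$, we have $n'>a-1$, and hence

$$2Kn'\le(a-1)n'-n'<(a-1)(n'-1)<m'.$$

The output on this subgraph is a locally Lipschitz function of fewer than $m'$ real variables, so its image has measure zero. For the logistic gate, the $m'$ outputs are rational functions of the $2Kn'$ quantities $e^{u_k^{(i)}}$ and $z_k^{(i)}$. They therefore satisfy a non-zero polynomial relation, whose zero set is closed and nowhere dense. □

The upper bound is proved in Secs. 6 and 7. It is informative only for large $a$, so we first give a bound without hidden constants.

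**Theorem 2.** *Every finite simple graph of degeneracy $d\ge1$ satisfies $K^*(G)\le\lfloor d/2\rfloor+2\le a+1$.*

*Proof.* Put $\ell=\lfloor d/2\rfloor$ and $K=\ell+2$. Number the nodes so that each has at most $2\ell+1$ earlier neighbours. Fix distinct reals $\bar c_1,\dots,\bar c_K$ and let $w_k=\prod_{k'\ne k}(\bar c_k-\bar c_{k'})^{-1}$. These divided difference weights are non-zero and satisfy $\sum_kw_k\bar c_k^{\,s}=0$ for $0\le s\le\ell$.

*Reference states.* Give node $v$ the reference state $u_k^{(v)}=t_v$, $z_k^{(v)}=w_k\zeta_v$, with $t_v$ and $\zeta_v$ chosen as follows. For each earlier neighbour $v$ of a node $j$, consider the linear form

$$\Lambda_{jv}(\mu,\nu)=\sum_{s=0}^{\ell}\frac{\partial^s\sigma(t_j+t_v)}{s!}\big(\mu_s(\zeta_v-\zeta_j)+\nu_s\big),\qquad \mu_0=0,$$

in the $2\ell+1$ variables $\mu_1,\dots,\mu_\ell,\nu_0,\dots,\nu_\ell$. The derivative $\partial^s\sigma$ is a polynomial of degree exactly $s+1$ in $\sigma$. The $2\ell+1$ coefficients of $\Lambda_{jv}$ are therefore linearly independent functions of $(t_v,\zeta_v)$. Hence the forms belonging to $j$ are independent for some choice of $(t,\zeta)$, and so for all choices outside the zero set of a non-zero analytic function. Fix a choice that works for every $j$.

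*One node.* Suppose that the earlier neighbours of $j$ are in their reference states. We claim that the flows from $j$ to these neighbours, viewed as a function of the state of $j$, have regular zeros arbitrarily close to the reference state of $j$.

Set $u_k^{(j)}=t_j+\varepsilon c_k$ and $z_k^{(j)}=w_k\zeta_j-\delta_k$, and define

$$P_s=\sum_kw_kc_k^s,\qquad P'_s=\sum_k\delta_kc_k^s.$$

Note that $P_0=0$. Taylor expansion gives

$$f^{(jv)}=\sum_{s=0}^{\ell}\varepsilon^s\frac{\partial^s\sigma(t_j+t_v)}{s!}\big(P_s(\zeta_v-\zeta_j)+P'_s\big)+O(\varepsilon^{\ell+1}),$$

where the error bound holds in $C^1$ for $(c,\delta)$ in a compact set.

The map $(c,\delta)\mapsto(P_1,\dots,P_\ell,P'_0,\dots,P'_\ell)$ vanishes at $(\bar c,0)$. Its derivative there is block diagonal, with blocks $(sw_k\bar c_k^{\,s-1})$ and $(\bar c_k^{\,s})$. Both are scaled Vandermonde matrices of full row rank. The map thus has a smooth local right inverse sending $0$ to $(\bar c,0)$.

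Use this inverse to impose $P_s=\varepsilon^{\ell-s}\mu_s$ and $P'_s=\varepsilon^{\ell-s}\nu_s$ for $(\mu,\nu)$ near $0$. Then $\varepsilon^{-\ell}f^{(jv)}\to\Lambda_{jv}$ in $C^1$ as $\varepsilon\to0$. Lemma 1 gives regular zeros with $(\mu,\nu)\to0$. For these, $\varepsilon c\to0$ and $\delta\to0$, which proves the claim.

*All nodes.* We show by induction that every neighbourhood of the reference states of $1,\dots,j$ contains a regular zero of the flow on the subgraph induced by $[j]$. First choose a state of $j$ by the claim, as close to its reference state as required. By the implicit function theorem, this regular zero persists, with a small displacement, whenever the earlier nodes are sufficiently close to their reference states. Apply the induction hypothesis with this tolerance. The resulting Jacobian is block triangular, and its diagonal blocks are onto. This completes the induction, and Lemma 2 finishes the proof. □

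### 5.1. Interpretation of the Bounds

The counting argument above also gives $2K^*n\ge m$. Theorem 2 is therefore within two of the optimum whenever $m>(d-1)n$. This includes all large networks grown by joining each new node to $d$ existing nodes, whatever the size of their hubs.

By Theorem 1, every graph has $K^*\le(1/4+o(1))\Delta$ as $\Delta\to\infty$, and every $\Delta$-regular graph has $K^*\ge\Delta/4$. The dimension $2\Delta$ is thus reduced by an asymptotic factor of eight, and no larger factor is possible in general.

The logistic gate also needs only about half as many channels as the best one-hot scheme in Proposition 1. The reason is that the gate parameters carry as much information about the flow as the potentials do.

## 6. Scheduling the Edges

The channels will be organised in groups of $r+2$, and in each group a node will control up to $2r$ of its edges. This section decides which node controls which edge. The decision is made for one *layer* of nodes at a time.

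Let $H$ be a graph and $L\subseteq V(H)$. A *schedule* for $(H,L)$ with $Q$ groups gives every $j\in L$ one of the following roles in each group $g\in[Q]$. Labels are positive integers.

- An *outer* node sees all its neighbours outside $L$.
- A *leaf with label $b$* sees those neighbours in $L$ that are centres with label $b$ in this group.
- A *centre with label $b$* sees nothing.

The schedule is *feasible* if two conditions hold.

**(S1)** No two nodes see each other, even in different groups.

**(S2)** The edges meeting $L$ can be assigned to pairs $(j,g)$, at most $2r$ to each pair, so that $j$ is an endpoint of the edge and sees the other endpoint in group $g$.

### 6.1. Choosing a Layer

We first find a layer whose edges can be shared fractionally by a rule that depends on only a few node types.

**Lemma 3.** *Let $r\ge4$ be an integer, and let $H$ be a graph with at least one node and arboricity at most $a$. There are a non-empty set $L\subseteq V(H)$, types $\phi:L\to[r^2]$ and a function $\pi:[r^2]^2\to[0,1]$ with $\pi(p,p')+\pi(p',p)=1$, such that every $j\in L$ has degree at most $2ar$ and*

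$$\operatorname{ext}(j)+\operatorname{own}(j)\le(1+3/r)a. \tag{5}$$

*Here $\operatorname{ext}(j)$ counts the neighbours of $j$ outside $L$, and $\operatorname{own}(j)=\sum_{v\in L,\,v\sim j}\pi(\phi_j,\phi_v)$.*

*Proof.* Let $X_p$ and $Y_p$ be the $p$th arrival times of two independent unit-rate Poisson processes, with $X_0=Y_0=0$. Put $S(p,p')=\mathbb E\max(X_p,Y_{p'})$. This function is symmetric and non-decreasing in each argument, and $S(p,0)=p$. Conditioning on the first arrival gives

$$2S(p,p')=1+S(p-1,p')+S(p,p'-1),\qquad p,p'\ge1.$$

For $p\ge1$, define $\pi(p,p')=S(p,p')-S(p-1,p')\ge0$. Then $\pi(p,0)=1$, and $\pi(p,p')+\pi(p',p)=1$ for $p,p'\ge1$. With $T=r^2$, we also have

$$S(T,T)=T+\tfrac12\mathbb E|X_T-Y_T|\le T+\sqrt T=(1+1/r)T.$$

Among the maps $\phi:V(H)\to\{0,\dots,T\}$ that vanish on all nodes of degree above $2ar$, choose one minimising

$$\Phi(\phi)=\sum_{ij\in E(H)}S(\phi_i,\phi_j)-(1+3/r)a\sum_v\phi_v.$$

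At most a fraction $1/r$ of the nodes have degree above $2ar$. Giving all other nodes the value $T$ shows that

$$\min\Phi\le aT|V(H)|\,\big[(1+1/r)-(1+3/r)(1-1/r)\big]<0.$$

The support $L$ of the minimiser is therefore non-empty. For $j\in L$, lowering $\phi_j$ by one cannot decrease $\Phi$, and this is exactly Eq. (5). □

### 6.2. Assigning the Roles

For the rest of the paper, $a$ exceeds a sufficiently large absolute constant, and

$$r=\left\lfloor(a/\ln a)^{1/6}\right\rfloor,\qquad N=r^4,\qquad\mu=\frac aN,\qquad Q_0=\left\lceil\frac{(1+11/r)\mu}{2r}\right\rceil,\qquad Q=NQ_0. \tag{6}$$

In particular, $r\ge5$ and $\mu\ge r^2\ln a\ge2r^2$.

**Lemma 4.** *Let $H$ be a graph with at least one node and arboricity at most $a$. There are a non-empty set $L\subseteq V(H)$ and a set $R$ of edges inside $L$ such that $R$ has an orientation with out-degrees at most $6a/r$, and $(H-R,L)$ has a feasible schedule with $Q$ groups.*

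*Proof.* Take $L$, $\phi$ and $\pi$ from Lemma 3. Split the groups into $N$ *rounds* of $Q_0$ groups each, indexed by $\mathbb Z_N$. For every $v\in L$, draw $\omega_v\in\mathbb Z_r$ and $\gamma_v\in\mathbb Z_N$ uniformly, with all choices independent.

*Ownership.* Number the $q=r^3$ possible pairs $(\phi,\omega)$ by $1,\dots,q$, and let $b_v$ be the number of $(\phi_v,\omega_v)$. If $b$ and $b'$ are the numbers of $(p,\omega)$ and $(p',\omega')$, write $b\to b'$ when

$$0<x<r\pi(p,p'),\qquad\text{where } x=(\omega'-\omega)\bmod r.$$

Then $b'\to b$ holds exactly when $x>r\pi(p,p')$. The two relations never hold together, and both fail for at most two values of $x$.

We say that $j$ *owns* an edge $jv$ inside $L$ if $b_j\to b_v$. The *round* of this edge is then $\gamma_v+b_j$. A node $v$ is *busy* in the $q$ rounds $\gamma_v+1,\dots,\gamma_v+q$, and *free* in the others. Let $R$ consist of the edges inside $L$ that have no owner, or whose owner is busy in their round.

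*Concentration.* Fix in advance an orientation of $H$ with out-degrees at most $a$. Let $o_{j\tau}$ count the edges owned by $j$ whose round is $\tau$. Call $j\in L$ *bad* if more than $6a/r$ of its out-edges lie in $R$, or if the bound

$$o_{j\tau}\le\frac{\operatorname{own}(j)}N+\frac{5\mu}r \tag{7}$$

fails for some $\tau$.

Condition on $(\omega_j,\gamma_j)$. Each of the counts just mentioned is then a sum of independent indicators, one for each relevant neighbour. An edge at $j$ lies in $R$ with probability at most $2/r+q/N=3/r$. By Eq. (2), the first kind of failure has probability at most $e^{-a/r}$.

Next, $\mathbb Eo_{j\tau}\le\operatorname{own}(j)/N\le2\mu$ and $5\mu/r\le\mu$. By Eq. (2), the bound in Eq. (7) fails for a given $\tau$ with probability at most $\exp(-5\mu/r^2)\le a^{-5}$.

Thus $j$ is bad with probability at most $e^{-a/r}+Na^{-5}\le2a^{-4}$. This event depends only on the choices at $j$ and at its neighbours in $L$. It is therefore mutually independent of all but at most $(2ar)^2\le a^3$ other such events. By the local lemma, we can fix choices with no bad node. In particular, $R$ has the required orientation.

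*Roles.* Consider a busy round $\gamma_v+b$ of a node $v$. In all groups of this round, make $v$ a centre. Its label is $b$ if $b\to b_v$, and otherwise the dummy label $q+1$.

In a free round $\tau$ of a node $j$, make $j$ a leaf with label $b_j$ in $\lceil o_{j\tau}/(2r)\rceil$ groups, and outer in the remaining groups. There are enough groups, because Eqs. (5)–(7) and $2r\le\mu/r$ give

$$2r\left(Q_0-\left\lceil\frac{o_{j\tau}}{2r}\right\rceil\right)\ge\left(1+\frac{11}r\right)\mu-o_{j\tau}-2r\ge\frac{\operatorname{ext}(j)}N+\frac{2\mu}r. \tag{8}$$

*Feasibility.* A node $j$ can see $v\in L$ only if $b_j\to b_v$, which proves (S1).

Let $jv\notin R$ be an edge inside $L$, with owner $j$ and round $\tau$. Then $j$ is free in round $\tau$, and $v$ is a centre with label $b_j$ throughout that round. The leaf groups of $j$ in round $\tau$ can therefore take all such edges.

Finally, sum Eq. (8) over the $N(1-1/r)$ free rounds of $j$. The outer groups of $j$ can take at least

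$$(1-1/r)\big(\operatorname{ext}(j)+2a/r\big)\ge\operatorname{ext}(j)$$

edges, where we used $\operatorname{ext}(j)\le(1+3/r)a\le2(1-1/r)a$. This proves (S2). □

## 7. Representing Flows with Multiscale Parameters

### 7.1. Groups and Spare Channels

Let $G'$ be a graph on $V$ with a proper colouring $c:V\to[r]$. We build a regular zero on $G'$ from $Q$ groups and $r$ spare channels.

A *group* consists of logistic channels $0,\dots,r$ and one threshold channel. In group $g$, node $v$ has a *level* $\rho_v^g\in\mathbb R$ and a vector $x_v^g=(A,B)\in(-1,\infty)^r\times\mathbb R^r$. Put

$$\alpha_0=1,\qquad\beta_0=-\sum_{k=1}^rB_k,\qquad\alpha_k=1+A_k,\qquad\beta_k=B_k\quad(1\le k\le r).$$

In logistic channel $k$, the node has $u_k=\rho_v^g+\ln\alpha_k$ and $z_k=\beta_k/\alpha_k$. The threshold channel has gate $\mathbb 1[\rho_i^g+\rho_j^g>0]$, and the node's potential in it is $-\sum_{k=0}^rz_k$.

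Suppose that two nodes have vectors $x,x'$ and level sum $\theta\ne0$. The group contributes

$$h_\theta(x,x')=\sum_{k=0}^r\Big(\sigma\big(\theta+\ln(\alpha_k\alpha'_k)\big)-\mathbb 1[\theta>0]\Big)(z'_k-z_k)$$

to the flow from the first node to the second. With $w=\alpha_k\alpha_k'$, the first factor equals $e^\theta w/(1+e^\theta w)$ for $\theta<0$, and $-e^{-\theta}/(e^{-\theta}+w)$ for $\theta>0$. Hence, in $C^1$ on compact sets,

$$h_\theta=O(e^{-|\theta|}),\qquad\lim_{\theta\to-\infty}e^{-\theta}h_\theta(x,x')=\sum_{k=0}^r(\alpha_k\beta'_k-\beta_k\alpha'_k)=[x,x'], \tag{9}$$

where $[x,x']=A\cdot B'-B\cdot A'$.

There is one logistic *spare channel* for each colour $\kappa\in[r]$. In it, node $v$ has gate parameter $t_v^\kappa$. Its potential is a number $\lambda_v$ if $c(v)=\kappa$, and $0$ otherwise.

Let $\Psi$ be the matrix whose row for node $v$ is $(e^{\rho_v^g}x_v^g)_{g\in[Q]}\in\mathbb R^{2rQ}$. We call the parameters on a set $U\subseteq V$ *good* if the following hold.

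**(G1)** The vectors $x=(x_v^g)$ form a regular zero of the total flow on $G'[U]$, with the levels and spare parameters held fixed.

**(G2)** Every square submatrix of $\Psi$ with rows in $U$ is non-singular.

**(G3)** For distinct $i,j\in U$ and all $g,\kappa$, we have $\rho_i^g+\rho_j^g\ne0$ and $t_i^\kappa\ne t_j^\kappa$.

Condition (G2) lets a new node control its edges to an arbitrary set of old nodes, up to its capacity. This is why hubs cause no difficulty.

### 7.2. Adding a Layer

**Lemma 5.** *Let $U$ and $L$ be disjoint. If $U$ has good parameters and $(G'[U\cup L],L)$ has a feasible schedule with $Q$ groups, then $U\cup L$ has good parameters.*

*Proof.* We first extend the regular zero and then restore (G2).

*Step 1: extending the regular zero.* Keep the parameters on $U$ fixed, and let $M$ be large. For $j\in L$, set $\lambda_j=0$, $t_j^\kappa=-2M-j$ and

$$\rho_j^g=\begin{cases}-M&\text{if $j$ is outer in group $g$,}\\-(3b+1)M&\text{if $j$ is a leaf with label $b$,}\\3bM&\text{if $j$ is a centre with label $b$.}\end{cases}$$

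Consider the level sum in group $g$ of two nodes, at least one of which is in $L$. There are three cases.

- For an outer node and a node $v\in U$, the sum is $-M+\rho_v^g$.
- For a leaf and a centre with the same label, the sum is $-M$.
- For every other pair, the sum has absolute value at least $2M-O(1)$.

In particular, (G3) holds for large $M$.

The vectors of the centres will be fixed below, independently of $M$. Let $\xi$ collect the remaining new vectors, namely the $x_j^g$ for which $j\in L$ is outer or a leaf in group $g$. Let $F_M(\xi)$ be $e^M$ times the flow on the edges meeting $L$.

By (S1) and (S2), each such edge $jv$ has exactly one endpoint $j$ that ever sees the other. The spare channels contribute $O(e^{-2M})$ to its flow, independently of $\xi$. By Eq. (9), $F_M$ converges in $C^1$ near $\xi=0$ to the linear map

$$F(\xi)^{(jv)}=\sum_{g:\ j\text{ sees }v\text{ in }g}[x_j^g,\tilde x_v^g],\qquad\tilde x_v^g=\begin{cases}e^{\rho_v^g}x_v^g,&v\in U,\\x_v^g,&v\in L.\end{cases}$$

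Every $\tilde x_v^g$ in this sum is a constant, since $v$ either lies in $U$ or is a centre in group $g$.

The matrix of $F$ is block diagonal, with two blocks for each $j\in L$. The first maps the outer vectors of $j$ to its edges into $U$. Up to signs and the order of columns, it is a submatrix of $\Psi$. It has at least as many columns as rows by (S2), and so has full row rank by (G2).

The second block maps the leaf vectors of $j$ to the edges it sees inside $L$. Its entries are zeros and, up to sign, pairwise distinct coordinates of centre vectors. The assignment in (S2) matches its rows to distinct columns through entries of the latter kind. Some minor using all its rows is therefore a non-zero polynomial in the centre vectors. Choose the centre vectors in $(0,1)^{2r}$ so that none of these finitely many polynomials vanishes.

Now $F$ is onto. By Lemma 1, we can fix a large $M$ and a regular zero of $F_M$. The flow inside $U$ does not depend on $\xi$, so the full Jacobian is block triangular and (G1) holds on $U\cup L$.

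*Step 2: restoring general position.* Process the nodes of $L$ one at a time. Maintain (G1) and (G3) on $U\cup L$, condition (G2) on $U$ together with the processed nodes, and $\lambda_j=0$ on the unprocessed nodes.

Let $j$ be the next node, and write $\kappa=c(j)$ and $t=t_j^\kappa$. The colouring is proper, so all neighbours of $j$ have potential zero in spare channel $\kappa$. As a function of all the vectors $x$ and of $\lambda_j$, the flow on $G'[U\cup L]$ is therefore

$$F_0(x)+\lambda_j\,\mathbf s(t),$$

where $F_0$ does not depend on $t$. The vector $\mathbf s(t)$ has entry $-\sigma(t+t_v^\kappa)$ on each edge $jv$, directed away from $j$, and is zero elsewhere. Let $x_0$ be the current point and let $J=DF_0(x_0)$, which is onto. For each fixed $t$, the zero set near $(x_0,0)$ is a smooth manifold with tangent space

$$\mathcal T_t=\{(\dot x,\dot\lambda):J\dot x+\dot\lambda\,\mathbf s(t)=0\}.$$

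Let $\chi$ be a minor of $\Psi$ that uses row $j$, and whose other rows are in $U$ or processed. Its cofactors along row $j$ are non-zero, so its differential $d\chi$ at $x_0$ depends non-trivially on the vectors of $j$. We claim that $d\chi$ vanishes on $\mathcal T_t$ for only finitely many $t$.

Indeed, such vanishing means that some vector $\eta$, indexed by the edges, satisfies

$$d\chi=\eta^{T}J\qquad\text{and}\qquad\eta^{T}\mathbf s(t)=0.$$

Since $J$ is onto, the first equation has at most one solution $\eta$, and this solution does not depend on $t$. It is non-zero on some edge at $j$, because only those edges depend on the vectors of $j$. By (G3), the functions $\sigma(t+t_v^\kappa)$ are rational in $e^t$ with distinct poles. Hence $\eta^T\mathbf s(t)$ is a non-zero rational function of $e^t$, and the claim follows.

Choose $t$ to avoid the exceptional values of all these minors, as well as the numbers $t_v^\kappa$ with $v\ne j$. A real vector space is not a finite union of proper subspaces, so $\mathcal T_t$ contains a direction on which every $d\chi$ is non-zero. Move a short distance along a curve in the zero manifold with this tangent. The minors under consideration that vanished become non-zero, the non-zero minors remain so, and $DF_0$ remains onto. This processes $j$.

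When all of $L$ has been processed, the parameters are good. □

### 7.3. Removed Edges and the Channel Count

The few edges omitted from the schedules are handled by threshold channels that leave all other edges unchanged.

**Lemma 6.** *Suppose that $R\subseteq E$ has an orientation with out-degrees at most an integer $p$. Then there are $6p$ threshold channels that can output every flow on $G$ supported on $R$.*

*Proof.* Split $R$ into $p$ subgraphs with out-degrees at most one. Each is 2-degenerate and so has a proper 3-colouring. Within such a subgraph, the edges whose heads have a given colour form a star forest with the heads as centres. It suffices to treat one star forest with two channels.

Number the stars $b=1,2,\dots$, counting each uncovered node as the centre of a star without leaves. Give the leaves of star $b$ the value $\rho=-2b$ in both channels. Give its centre $\rho=2b+1$ in the first channel and $\rho=2b-1$ in the second. No sum of two values in a channel is zero, and the two gates differ exactly on the edges of the star forest.

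With potentials $z$ and $-z$ in the two channels, the output is $z^{(j)}-z^{(i)}$ on these edges and zero elsewhere. Put $z=0$ on the centres and choose the leaf values as required. □

*Proof of the upper bound in Theorem 1.* Theorem 2 covers bounded $a$ after increasing $C$. Let $a$ be large and use the parameters in Eq. (6).

Order the nodes so that each has fewer than $2a$ earlier neighbours. Colour them in turn with $r$ colours, always choosing a colour that is least frequent among the earlier neighbours. The set $R_0$ of monochromatic edges, directed backwards, has out-degrees at most $2a/r$.

Apply Lemma 4 to $G-R_0$ to obtain $L_1$ and $R_1$. Delete the nodes of $L_1$ and repeat. This partitions $V$ into layers $L_1,\dots,L_h$, with removed edge sets $R_1,\dots,R_h$. Put

$$R=R_0\cup R_1\cup\dots\cup R_h,\qquad G'=G-R.$$

The sets $R_1,\dots,R_h$ lie inside disjoint layers, so $R$ has an orientation with out-degrees at most $8a/r$. The graph $G'$ is properly coloured. The schedule found for $L_i$ remains feasible in $G'[L_i\cup\dots\cup L_h]$, because later removals do not meet $L_i$.

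Starting from $U=\emptyset$, apply Lemma 5 to $L_h,L_{h-1},\dots,L_1$. This gives a regular zero on $G'$. By (G3), its threshold channels are defined on all edges of $G$.

Now add the channels of Lemma 6. They cancel the output on $R$, and they supply every derivative direction supported on $R$. We obtain a regular zero on $G$, and Lemma 2 gives

$$K^*(G)\le(r+2)Q+r+\frac{48a}r\le\left(1+\frac2r\right)\left(1+\frac{11}r\right)\frac a2+(r+2)r^4+r+\frac{48a}r.$$

Since $r^5\le a/r$, the right-hand side is

$$\frac a2+O(a/r)=\frac a2+O\big(a^{5/6}(\ln a)^{1/6}\big).\qquad\square$$

## 8. Conclusions

We have shown that the gated gradient model is exactly universal with its ordinary logistic gate, and that the required dimension is asymptotically half the arboricity. To leading order, counting parameters on subgraphs is the only obstruction. On very sparse graphs, Theorem 2 gives the more useful guarantee.

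The constructions use widely separated scales, and we make no claim about numerical conditioning, training or generalisation. Two questions remain open: whether $K^*(G)-a/2$ is bounded by an absolute constant, and how the required dimension changes when the parameters are restricted in size.

## References

Alon, N., McDiarmid, C., and Reed, B. Star arboricity. *Combinatorica*, 12:375–380, 1992.

Alon, N. and Spencer, J. H. *The Probabilistic Method*. Wiley, 4th edition, 2016.

Barenboim, L. and Elkin, M. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. *Distributed Computing*, 22:363–379, 2010.

Bernstein, D. I., Blekherman, G., and Sinn, R. Typical and generic ranks in matrix completion. *Linear Algebra and its Applications*, 585:71–104, 2020.

Blekherman, G. and Teitler, Z. On maximum, typical and generic ranks. *Mathematische Annalen*, 362:1021–1031, 2015.

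Ceylan, C., Franzén, S., and Pokorny, F. T. Learning node representations using stationary flow prediction on large payment and cash transaction networks. In *International Conference on Machine Learning*, PMLR 139, 2021.

Chanpuriya, S., Musco, C., Sotiropoulos, K., and Tsourakakis, C. E. Node embeddings and exact low-rank representations of complex networks. *arXiv:2006.05592*, 2020.

Chanpuriya, S., Rossi, R. A., Rao, A., Mai, T., Lipka, N., Song, Z., and Musco, C. Exact representation of sparse networks with symmetric nonnegative embeddings. *arXiv:2111.03030*, 2021.

Krivelevich, M., Lew, A., and Michaeli, P. Rigid partitions: from high connectivity to random graphs. *arXiv:2311.14451*, 2023.

Lovász, L., Saks, M., and Schrijver, A. Orthogonal representations and connectivity of graphs. *Linear Algebra and its Applications*, 114/115:439–454, 1989.

Madden, L. and Thrampoulidis, C. Memory capacity of two layer neural networks with smooth activations. *SIAM Journal on Mathematics of Data Science*, 2024. arXiv:2308.02001.

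Nash-Williams, C. St. J. A. Decomposition of finite graphs into forests. *Journal of the London Mathematical Society*, 39:12, 1964.
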